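# BEYOND THE SPECTRAL GAP FOR HETEROGENEOUS CLIENTS: THE ROUND COMPLEXITY OF DECENTRALIZED FEDAVG IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized Federated Averaging (FedAvg) converges linearly when the model interpolates the data and the loss satisfies the Polyak-Łojasiewicz (PL) inequality. Known rates for heterogeneous clients describe the network by its spectral gap. We identify the quantity that replaces it. Let the mixing matrix of $N$ clients be symmetric and positive semidefinite, with relaxation times $\tau_1\ge\tau_2\ge\cdots$. Describe each client's curvature by a smoothness matrix. Let $L$ bound the average of these matrices, let $qL$ bound each of them, and put $\kappa=L/\mu$, where $\mu$ is the PL constant.

On every connected network, FedAvg with exact gradients and a suitable step size reaches relative accuracy $\epsilon$ in $\mathcal O(\kappa^{3/2}\mathcal K_q\log(1/\epsilon))$ rounds, for any number of local steps. The graph parameter $\mathcal K_q$ grows from the relaxation time at $q=1$ to the hitting time at $q=N$. On walk-regular networks, which include all vertex-transitive ones, $\mathcal K_q=\tau_1+\dots+\tau_q$. There we prove a matching lower bound, for $\kappa$ above an absolute constant and every schedule with at least two local steps per round and step sizes at most $2/(qL)$. For convex losses, constant step sizes in this range, large $\kappa$ and small $\epsilon$, the complexity is $\Theta(\kappa\mathcal K_q\log(1/\epsilon))$. This holds on walk-regular networks and on every network with $q\kappa\ge20N$.

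When $q$ is of order $N$, the worst-case slowdown relative to FedAvg with a server is therefore of order $N$ on a ring, $\log N$ on a two-dimensional torus, and constant on a torus of dimension $D\ge3$. The spectral gap suggests $N^2$, $N$ and $N^{2/D}$.

## 1 INTRODUCTION

In federated learning, $N$ clients with private losses $\Phi_k$ minimize $\Phi(w):=\frac1N\sum_k\Phi_k(w)$. In FedAvg (McMahan et al., 2017), they alternate between $T$ local gradient steps and averaging. Without a server, each client averages only with its neighbors, using a mixing matrix $P$.

Overparameterized models fit all the data at once, and their losses often satisfy a PL inequality (Bassily et al., 2018; Liu et al., 2022). Under these two conditions, Anonymous (n.d.) and Maralappanavar et al. (2025) obtain linear convergence of decentralized FedAvg without bounding the heterogeneity. Their analysis distinguishes the local smoothness $L_{\max}$ from the global smoothness $L$, and measures the network by the second eigenvalue $\lambda_2$ of $P$. It leaves open how much heterogeneous data and a sparse network really cost together.

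Existing bounds multiply the two costs. For strongly convex losses, the standard bound is $(L_{\max}/\mu)\tau_1$ rounds up to logarithms, where $\tau_1=1/(1-\lambda_2)$ (Koloskova et al., 2020). With $q=L_{\max}/L$, this is $\kappa q\tau_1$. Takezawa et al. (2026) recently replaced the spectral gap by a spectral average in the noise term, but remark that for the heterogeneity term the gap "appears to be inevitable".

We show that $q\tau_1$ should be replaced by $\tau_1+\dots+\tau_q$ on walk-regular networks, and by a semidefinite version $\mathcal K_q$ of this sum in general. The reason is geometric. If each client is $q$ times more curved than the average, the clients must be curved in different directions, and they cannot all excite the slowest mode of the network along the same direction. Our contributions, all for symmetric positive semidefinite $P$ and under interpolation, are as follows.

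- On every connected network we prove a bound of $\mathcal O(\kappa^{3/2}\mathcal K_q\log(1/\epsilon))$ rounds for non-convex PL objectives with exact gradients, together with a minibatch version (Theorem 1). Only the average loss must be PL. The smoothness matrices may vary with the model.
- On walk-regular networks with large $\kappa$, we prove a matching lower bound for all schedules with $T\ge2$ and step sizes at most $2/L_{\max}$ (Theorem 2). This fixes the dependence on the topology, $q$, $\kappa$ and $\epsilon$ simultaneously.
- For convex losses, constant step sizes at most $2/L_{\max}$, $\kappa\ge256$ and $\epsilon\le\kappa^{-2}$, the complexity is $\Theta(\kappa\mathcal K_q\log(1/\epsilon))$. This holds on walk-regular networks and on every network with $L_{\max}\ge20N\mu$ (Theorem 3).

The lower bounds concern FedAvg. Other algorithms can be faster.

**Related Work:** Qin et al. (2022) study local SGD under interpolation with a server, and Wu et al. (2024) study decentralized local steps under second-order similarity. Neglia et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026) go beyond the spectral gap, mainly for gradient noise and nearly homogeneous data. Le Bars et al. (2023) use a topology-dependent measure of gradient heterogeneity. Versini et al. (2026) express the bias of decentralized SGD through the Green function of the network. Hitting times appear in the analysis of random-walk SGD (Even, 2023). Bai et al. (2024) give worst-network lower bounds for general first-order methods under PL.

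We borrow smoothness matrices from Safaryan et al. (2021), who use them for compression, and exponentially weighted sums of the drift from Koloskova et al. (2020). To our knowledge, the parameter $\mathcal K_q$ and the bounds in terms of it are new.

**Table 1:** Rounds under interpolation with exact gradients, omitting logarithmic factors.

| Result | Rounds | Losses | Networks |
|---|---|---|---|
| Koloskova et al. (2020) | $\mathcal O(\kappa q\tau_1)$ | strongly convex | all |
| Anonymous (n.d.) | $\mathcal O(T^2)$, constants depend on $\lambda_2$ | local and global PL | all |
| Theorem 1 | $\mathcal O(\kappa^{3/2}\mathcal K_q)$ | global PL | all |
| Theorem 2 | $\Omega(\kappa^{3/2}\mathcal K_q)$ for $T\ge2$ | local and global PL | walk-regular |
| Theorem 3(a) | $\mathcal O(\kappa\mathcal K_q)$ | convex, global PL | all |
| Theorem 3(b) | $\Omega(\kappa\mathcal K_q)$ | convex quadratic | walk-regular, or $q\kappa\ge20N$ |

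## 2 *Decentralized* FEDAVG

There are $N\ge2$ clients, and the algorithm has three steps.

1. `Initialization`: Every client starts at the same point, $w_k^0=w^0\in\mathbb R^d$.
2. `Local updates`: In round $r$, client $k$ sets $w_k^{r,0}=w_k^r$. For $t=0,\dots,T-1$, it draws a batch $\mathcal B$ of size $b$ and sets $w_k^{r,t+1}=w_k^{r,t}-\frac\eta b\sum_{j\in\mathcal B}\nabla\Phi_{k,j}(w_k^{r,t})$.
3. `Aggregation`: Client $k$ sets $w_k^{r+1}=\sum_mP_{km}w_m^{r,T}$.

The server setting is $P=Q:=\frac1N\mathbf 1\mathbf 1^\top$. We write $\bar w^r$ for the average model, and call it *$\epsilon$-accurate* if $\mathbb E\Phi(\bar w^r)\le\epsilon\Phi(w^0)$.

### 2.1 ASSUMPTIONS

For $M\succeq0$, write $\|x\|_M^2=x^\top Mx$.

**Assumption 1** (Interpolation). The sample losses $\Phi_{k,j}$ are nonnegative and have a common zero.

**Assumption 2** (PL inequality). $\|\nabla\Phi(w)\|^2\ge\mu\Phi(w)$ for all $w$, where $\mu>0$.

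**Assumption 3** (Smoothness matrices). Each $\Phi_k$ is $C^1$, and there are measurable $M_k(w)\succeq0$ such that, for all $v,w,e$,
$$|\langle\nabla\Phi_k(v)-\nabla\Phi_k(w),e\rangle|\le\|v-w\|_{M_k(w)}\|e\|_{M_k(w)}.\tag{1}$$
Moreover, $\frac1N\sum_kM_k(w)\preceq LI$ and $M_k(w)\preceq qLI$, where $L\ge\mu$ and $q\in\{1,\dots,N\}$. We put $L_{\max}=qL$ and $\kappa=L/\mu$.

**Assumption 4** (Sampling). Each $\Phi_{k,j}$ is $l$-smooth. All samples are drawn independently and give unbiased losses and gradients. We put $\sigma=l/b$, and $\sigma=0$ if exact gradients are used.

**Assumption 5** (Mixing). $P$ is symmetric and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$.

Any connected symmetric stochastic matrix satisfies Assumption 5 after replacing $P$ by $(I+P)/2$.

Assumption 3 excludes no smooth problem. If all local losses are $L$-smooth, one may take $M_k=LI$ and $q=1$. Finer matrices give a smaller $L$. For a $C^2$ loss, (1) holds with a constant matrix whenever $-M_k\preceq\nabla^2\Phi_k\preceq M_k$. For example, if $\Phi_k(w)=\ell_k(X_kw)$ with any 1-smooth $\ell_k$, convex or not, then $M_k=X_k^\top X_k$ works. Identical features give $q=1$, and mutually orthogonal features of equal norm give $q=N$.

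### 2.2 CONVERGENCE OF *Decentralized* FEDAVG

The *Green function* of the network is $G:=\sum_{j\ge0}(P^j-Q)$, the pseudoinverse of $I-P$. Its eigenvalues are the *relaxation times* $\tau_i=1/(1-\lambda_{i+1})\ge1$ for $i<N$, and $\tau_N=0$.

Put $\tau_{\rm hit}:=N\max_kG_{kk}$. This is the largest expected time for the random walk to hit a given node from a uniform start (Aldous & Fill, 2002, Chapter 2).

We call $P$ *walk-regular* if every power of $P$ has constant diagonal. Vertex-transitive networks, such as rings, tori, hypercubes and the server, are walk-regular.

**Definition 1.** The *relaxation sum* of the network is
$$\mathcal K_q:=\min\Big\{qa+N\max_kB_{kk}\ :\ G\preceq aI+B,\ a\ge0,\ B\succeq0\Big\}.$$

Data and network interact through
$$\Gamma(w):=\big\|\mathbf M(w)^{1/2}(G\otimes I)\mathbf M(w)^{1/2}\big\|,\qquad \mathbf M(w):=\operatorname{diag}(M_1(w),\dots,M_N(w)).$$

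**Proposition 1.** *Under Assumptions 3 and 5:*

*(a) $\sum_{i\le q}\tau_i\le\mathcal K_q\le\min\{q\tau_1,\tau_{\rm hit}\}$ and $q\max_kG_{kk}\le\mathcal K_q$. In particular, $\mathcal K_1=\tau_1$, $\mathcal K_N=\tau_{\rm hit}$ and $\mathcal K_q\ge q/2$.*

*(b) If $P$ is walk-regular, then $\mathcal K_q=\sum_{i\le q}\tau_i$.*

*(c) $\Gamma:=\max\{L\tau_1,\sup_w\Gamma(w)\}\le L\mathcal K_q$.*

**Theorem 1.** *Under Assumptions 1–5, let $T\ge1$ and*
$$\eta\le\min\Big\{\frac1{34\sqrt\kappa\,T\Gamma},\ \frac1{24\sqrt{\kappa T\sigma L\mathcal K_q}},\ \frac N{32\kappa\sigma}\Big\}.\tag{2}$$
*Then, for every $R$,*
$$\mathbb E\Phi(\bar w^R)\le e^{-\eta T\mu R/4}\,\Phi(w^0).$$
*The clients also reach consensus:*
$$\frac1N\sum_k\mathbb E\|w_k^R-\bar w^R\|^2\le72(\eta T\tau_1)^2(L_{\max}+\sigma)\,RT\,e^{-\eta T\mu R/4}\,\Phi(w^0).$$

**Corollary 1.** *With the largest step size allowed by (2) and $\epsilon\le1/2$, an $\epsilon$-accurate solution is reached in*
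$$R=\mathcal O\Big(\Big[\kappa^{3/2}\mathcal K_q+\kappa\sqrt{\frac{\sigma\mathcal K_q}{\mu T}}+\frac{\kappa\sigma}{\mu NT}\Big]\log\frac1\epsilon\Big)$$
*rounds. The first term dominates for exact gradients, and whenever $bT\ge l/\mu$.*

Using only the scalar bound $M_k=L_{\max}I$ would turn the first term into $\kappa^{3/2}q^{3/2}\tau_1$.

**Proof Sketch of Theorem 1 and Challenges:** The usual analysis contracts the Euclidean consensus error round by round, which brings in the spectral gap. We instead measure each client's drift in its own seminorm $\|\cdot\|_{M_k}$, because that is all its gradient responds to. Gossip does not contract this seminorm, and the seminorm changes at every step. We therefore treat the entire history as one linear map from past gradients to drifts. A Schur test with matrix weights bounds this map by $3\eta T\Gamma$, however fast the matrices $M_k$ change. The proof is in Appendix A.3.

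## 3 MATCHING BOUNDS

### 3.1 NON-CONVEX OBJECTIVES

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $P$ be walk-regular and satisfy Assumption 5, and let $q\in\{1,\dots,N\}$, $\kappa=L/\mu\ge\kappa_0$ and $\epsilon\le1/2$. There are a starting point and $C^\infty$ losses on $\mathbb R^{N+1}$, one sample per client, that satisfy Assumptions 1–4 and are each $\mu$-PL, on which FedAvg needs*
$$R\ge c\,\kappa^{3/2}\Big(\sum_{i\le q}\tau_i\Big)\log\frac1\epsilon$$
*rounds to become $\epsilon$-accurate. This holds for every choice of round-dependent step sizes $\eta_r\in(0,2/L_{\max}]$ and local step counts $T_r\ge2$.*

The schedule may be chosen with full knowledge of the losses. The condition $T_r\ge2$ cannot be dropped, since one local step with a server is gradient descent.

**Corollary 2.** *Let $P$, $q$, $\kappa$ and $\epsilon$ be as in Theorem 2, and fix $T\ge2$. With exact gradients and the best step size in $(0,2/L_{\max}]$, the worst-case number of rounds under Assumptions 1–3 is*
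$$\Theta\Big(\kappa^{3/2}\sum_{i\le q}\tau_i\cdot\log\frac1\epsilon\Big).$$

**Proof Sketch of Theorem 2 and Challenges:** Each client's feature vector is its position in the spectral embedding given by the $q$ slowest modes. Fitting the local sample produces drift along this vector, which gossip removes as slowly as Proposition 1 allows. We then place about $\sqrt\kappa\log(1/\epsilon)$ small non-convex bumps along the path to the solution. Inside a bump, drift pushes the model backwards. The forward motion is linear in the amount of local work and the backward motion is quadratic in it. Hence no schedule crosses a bump in fewer than order $\kappa\mathcal K_q$ rounds. The proof is in Appendix A.4.

### 3.2 CONVEX OBJECTIVES

**Theorem 3.** *Let $P$ satisfy Assumption 5.*

*(a) Under Assumptions 1–4, suppose each $\Phi_k$ is convex. For every $T\ge1$ and $\eta\le1/(2L_{\max}+2\sigma)$,*
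$$\mathbb E\Phi(\bar w^R)\le2\kappa\exp\Big(-\frac R{8/(\eta T\mu)+32\kappa\mathcal K_q}\Big)\Phi(w^0).$$

*(b) Let $\kappa\ge256$, and suppose that $P$ is walk-regular or that $q\kappa\ge20N$. There are a starting point and convex quadratic losses satisfying Assumptions 1–4 such that, for all constant $T\ge1$ and $\eta\le2/L_{\max}$,*
$$\Phi(\bar w^R)\ge\frac1{1728}\exp\Big(-\frac{512R}{\kappa\mathcal K_q}\Big)\Phi(w^0).$$

Under the hypotheses of (b), with exact gradients and $\epsilon\le\kappa^{-2}$, the convex complexity is thus $\Theta(\kappa\mathcal K_q\log(1/\epsilon))$. Since quadratics belong to the PL class, the network dependence in Corollary 1 is also optimal under these hypotheses, up to a factor $\sqrt\kappa$.

The condition $q\kappa\ge20N$ describes the overparameterized regime up to a constant. Consider least squares in which the ranges of the client Hessians are linearly independent. Comparing the trace and the rank of $\nabla^2\Phi$ gives $\mu\le2L_{\max}/N$, that is, $q\kappa\ge N/2$.

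**Effect of Local Updates:** At a fixed step size, the guarantees improve linearly in $T$ up to a threshold. The threshold is $\eta T\asymp1/(L\mathcal K_q)$ for convex losses, and $\eta T\asymp1/(\sqrt\kappa L\mathcal K_q)$ for PL losses with exact gradients. Where the lower bounds apply, further local work improves the worst case by at most a constant factor.

## 4 EFFECT OF NETWORK TOPOLOGY

For the lazy simple random walk on a torus of fixed dimension $D$, the Fourier eigenvalues give $\tau_i\asymp(N/i)^{2/D}$ for $i<N$. Summing yields Table 2.

**Table 2:** Orders of magnitude. Constants depend only on $D$.

| Network | $q\tau_1$ | $\mathcal K_q$ | Slowdown relative to the server at $q=N$ |
|---|---|---|---|
| Server | $q$ | $q$ | $1$ |
| Ring | $qN^2$ | $N^2$ | $N$ |
| Torus, $D=2$ | $qN$ | $N\log(eq)$ | $\log N$ |
| Torus, $D\ge3$ | $qN^{2/D}$ | $N^{2/D}q^{1-2/D}$ | $1$ |

On walk-regular networks, the price of removing the server is, up to constants, the *average* of the $q$ largest relaxation times. On a ring, increasing $q$ at fixed $\kappa$ costs only a constant factor. At $q=N$, the price is bounded exactly when the random walk on $\mathbb Z^D$ is transient. If all clients share a dominant feature direction, then $q$ is small and the spectral gap remains the right parameter.

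For a specific model, $\Gamma$ can be bounded through the tangent kernel.

**Proposition 2.** *Let $\Phi_k=\ell_k\circ F_k$, where $\ell_k$ is 1-smooth with $\|\nabla\ell_k\|\le A$, and the Jacobian $J_k$ of $F_k$ is $H$-Lipschitz in operator norm. Then (1) holds with $M_k(w)=2J_k(w)^\top J_k(w)+2AH\,I$, and*
$$\Gamma(w)\le2\big\|\big[G_{km}\,J_k(w)J_m(w)^\top\big]_{k,m}\big\|+2AH\tau_1.$$

The block matrix here is the tangent kernel at the current model, multiplied entrywise by the Green function. The kernel need not stay near its initial value. For such models, the PL inequality and the bounds on $M_k$ should be required only on a region containing the averaged iterates, which is all that the proof of Theorem 1 uses. We do not prove that the iterates remain in a prescribed region.

**Conclusion:** Under interpolation and PL, the network affects FedAvg through the relaxation sum $\mathcal K_q$, which ranges from the relaxation time to the hitting time. Within the stated ranges of parameters, we determined the round complexity up to constants for non-convex losses on walk-regular networks, and for convex losses also on all networks with $q\kappa\ge20N$. For non-convex losses on the latter networks, a factor $\sqrt\kappa$ between our bounds remains.

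## REFERENCES

D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript under double-blind review, n.d.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *ICML*, 2024.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

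B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*, 2023.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59:85–116, 2022.

S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *TMLR*, 2025.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

G. Neglia, C. Xu, D. Towsley, and G. Calbi. Decentralized gradient methods: Does topology matter? *AISTATS*, 2020.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

M. Safaryan, F. Hanzely, and P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. *NeurIPS*, 2021.

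Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. *ICML*, 2026. arXiv:2606.09154.

L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

T. Wu, Z. Li, and Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654, 2024.

## A APPENDIX

### A.1 NOTATION

An $N\times N$ matrix acts on a stacked vector $z=(z_1,\dots,z_N)$ through its Kronecker product with the identity. We write $\mathcal E(z)=\langle z,(I-P)z\rangle$. If $\sum_kz_k=0$, then $z=G^{1/2}(I-P)^{1/2}z$, so
$$\|z\|^2\le\tau_1\mathcal E(z),\qquad\|z\|^2_{\mathbf M(w)}\le\Gamma(w)\,\mathcal E(z).\tag{3}$$
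We use the convention $0^0=1$.

### A.2 USEFUL LEMMAS

**Lemma 1.** *Under Assumptions 1 and 3, $\Phi$ is $L$-smooth and $\|\nabla\Phi_k\|^2\le2L_{\max}\Phi_k$. With $\Delta=\|v-w\|_{M_k(w)}$:*

*(i) $\Phi_k(v)\le2\Phi_k(w)+\Delta^2$ and $\Phi_k(w)\le2\Phi_k(v)+3\Delta^2$.*

*(ii) $\nabla\Phi_k(v)=M_k(w)^{1/2}h$ for some $h$ with $\|h\|^2\le4\Phi_k(w)+2\Delta^2$.*

*Proof:* Averaging (1) over $k$ and applying Cauchy–Schwarz shows that $\Phi$ is $L$-smooth. Integrating (1) along a segment gives
$$|\Phi_k(v)-\Phi_k(w)-\langle\nabla\Phi_k(w),v-w\rangle|\le\Delta^2/2.$$
Take $v=w+te$ and use $\Phi_k(v)\ge0$ for all real $t$. This gives
$$|\langle\nabla\Phi_k(w),e\rangle|\le\sqrt{2\Phi_k(w)}\,\|e\|_{M_k(w)},$$
and hence the gradient bound. These two displays and Young's inequality give (i). Adding (1) to the second display gives $|\langle\nabla\Phi_k(v),e\rangle|\le(\sqrt{2\Phi_k(w)}+\Delta)\|M_k(w)^{1/2}e\|$ for all $e$, which implies (ii). □

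**Proof of Proposition 1.** (a) Let $(a,B)$ be feasible, and let $E$ project onto $q$ top eigenvectors of $G$. Then
$$\sum_{i\le q}\tau_i=\operatorname{tr}(GE)\le qa+\operatorname{tr}B\le qa+N\max_kB_{kk}.$$
Also $qG_{kk}\le qa+NB_{kk}$. The pairs $(\tau_1,0)$ and $(0,G)$ give the upper bounds.

(b) Take $a=\tau_q$ and let $B$ be the positive part of $G-\tau_qI$. Since $B$ is a polynomial in $P$, its diagonal is constant. The objective is therefore $q\tau_q+\operatorname{tr}B=\sum_{i\le q}\tau_i$.

(c) Let $(a,B)$ be optimal, write $B_{km}=\sum_i\beta_{ki}\beta_{mi}$, and let $g_k=M_k^{1/2}h_k$. The matrix $[M_1^{1/2},\dots,M_N^{1/2}]$ has squared norm at most $NL$. Hence
$$\langle g,Gg\rangle\le a\|g\|^2+\sum_i\Big\|\sum_kM_k^{1/2}\beta_{ki}h_k\Big\|^2\le aqL\|h\|^2+NL\sum_kB_{kk}\|h_k\|^2\le L\mathcal K_q\|h\|^2.$$
Finally, $\tau_1\le\mathcal K_q$ by (a). □

**Lemma 2** (Spectral embedding). *Let $P$ be walk-regular and $n=\min\{q,N-1\}$. There are vectors $a_k\in\mathbb R^N$ and orthogonal projectors $\Pi_k$ such that, with $W=\frac1N\sum_ka_ka_k^\top$ and for every polynomial $\theta$:*

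*(i) $\sum_ka_k=0$, $W\preceq I$ and $\sum_mP_{km}a_m=Pa_k$.*

*(ii) $\langle a_k,\theta(P)a_k\rangle=\sum_{i\le n}\theta(\lambda_{i+1})$ and $\Pi_k\theta(P)a_k=\theta(P)a_k$.*

*(iii) $0.9W+I-\frac1N\sum_k\Pi_k\succeq\frac12I$.*

*Proof:* Let $E$ range over the spectral projectors of $P$, and let $m_E$ be the rank of $E$. Each $E$ is a polynomial in $P$, so $E_{kk}=m_E/N$. Let $\omega_Em_E$ be the number of entries of the list $\lambda_2,\dots,\lambda_{n+1}$ that belong to $E$. With $e_k$ the standard basis, put
$$W=\sum_E\omega_EE,\qquad a_k=\sqrt N\,W^{1/2}e_k,\qquad\Pi_k=\sum_{E:\,\omega_E>0}\frac N{m_E}Ee_ke_k^\top E.$$
Part (i) holds because $W\mathbf 1=0$, $0\le\omega_E\le1$, and $W$ commutes with $P$. For (ii), we have $N(W\theta(P))_{kk}=\operatorname{tr}(W\theta(P))$, and $\theta(P)a_k$ is a combination of the vectors $Ee_k$ with $\omega_E>0$. For (iii), $\frac1N\sum_k\Pi_k=\sum_{\omega_E>0}E/m_E$. If $\omega_E\in\{0,1\}$, the matrix in (iii) is at least $0.9$ on the range of $E$. Otherwise $m_E\ge2$, and it is at least $1/2$. □

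**Lemma 3** (Dual witness). *For every $P$ there are $a_k,z_k\in\mathbb R^N$ with*
$$\|a_k\|^2\le q,\quad\frac1N\sum_ka_ka_k^\top\preceq I,\quad\sum_kz_k=0,\quad\frac1N\sum_k\langle a_k,z_k\rangle^2=1,\quad\mathcal E(z)\le\frac{2N}{\mathcal K_q}.$$
*If $P$ is walk-regular, then $\langle a_k,z_k\rangle$ and $\|z_k\|$ can be taken independent of $k$.*

*Proof:* Definition 1 is a strictly feasible semidefinite program with finite value. By strong duality there are $X\succeq0$ and $\nu\ge0$ with
$$\operatorname{tr}X\le q,\qquad X\preceq\operatorname{diag}(\nu),\qquad\sum_k\nu_k=N,\qquad\operatorname{tr}(GX)=\mathcal K_q.$$
Write $X_{km}=\langle g_k,g_m\rangle$ and $\nu_k'=\nu_k+NX_{kk}/q$, so that $\sum_k\nu_k'\le2N$. Put $a_k=\sqrt{N/\nu_k'}\,g_k$, with $a_k=0$ if $\nu_k'=0$. Then $\|a_k\|^2\le q$, and $X\preceq\operatorname{diag}(\nu')$ gives $\frac1N\sum_ka_ka_k^\top\preceq I$.

Let $z_k=\sum_mG_{km}g_m$. Then $\sum_kz_k=0$ and $\mathcal E(z)=\sum_k\langle g_k,z_k\rangle=\mathcal K_q$. By Cauchy–Schwarz,
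$$\mathcal K_q\,\mathcal E(z)=\Big(\sum_k\sqrt{\nu_k'/N}\,\langle a_k,z_k\rangle\Big)^2\le2\sum_k\langle a_k,z_k\rangle^2.$$
Rescaling $z$ proves the first claim.

In the walk-regular case, take $a_k$ from Lemma 2 and $z_k=Ga_k/\mathcal K_q$. Then $\langle a_k,z_k\rangle=1$, the norm $\|z_k\|$ is constant, and $\mathcal E(z)=N/\mathcal K_q$. □

### A.3 PROOF OF THEOREM 1

Index the steps by $s=rT+t$ and put $x_k^s=w_k^{r,t}$. Let $\bar x^s$ be the average and $z_k^s=x_k^s-\bar x^s$. Write the stochastic gradient as $g_k^s+\xi_k^s$, where $g_k^s=\nabla\Phi_k(x_k^s)$. Conditionally on the past, the $\xi_k^s$ are independent and centered. A nonnegative $l$-smooth function satisfies $\|\nabla\Phi_{k,j}\|^2\le2l\Phi_{k,j}$, so their conditional variances are at most $2\sigma\Phi_k(x_k^s)$. All moments below are finite, since the gradients are Lipschitz and have a common zero.

Let $A_s=\mathbf M(\bar x^s)^{1/2}$, and define
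$$\phi_s=\mathbb E\Phi(\bar x^s),\qquad d_s=\tfrac1N\mathbb E\|A_sz^s\|^2,\qquad f_s=2\phi_s+d_s.$$
By Lemma 1, $g^s=A_sh^s$ for some $h^s$, and
$$\mathbb E\|h^s\|^2\le2Nf_s,\qquad\mathbb E\|\xi^s\|^2\le2\sigma Nf_s.\tag{4}$$
Put $\alpha=e^{\eta\mu/4}$. For $s'<s$, let $j=\lfloor s/T\rfloor-\lfloor s'/T\rfloor$ and
$$C_{s,s'}=\alpha^{(s-s')/2}(P^j-Q)\succeq0.$$
Unrolling the algorithm from the common starting point gives
$$\alpha^{s/2}z^s=-\eta\sum_{s'<s}C_{s,s'}\,\alpha^{s'/2}(g^{s'}+\xi^{s'}).\tag{5}$$
Fix $S\ge1$, and write $[a]=\sum_{s<S}\alpha^sa_s$ for a sequence $a$.

#### A.3.1 Useful Lemmas to Prove Theorem 1

**Lemma 4.** *Under (2), $\sum_{s'<s}C_{s,s'}\preceq3TG$, $\sum_{s>s'}C_{s,s'}\preceq3TG$, and $\|C_{s,s'}\|\le3/2$.*

*Proof:* Since $\Gamma\ge L\tau_1$, condition (2) gives $\eta T\mu\tau_1\le1$. Hence $\vartheta:=\alpha^{T/2}\le1+1/(2\tau_1)$. We have $s-s'\le(j+1)T$, and each value of $j$ occurs at most $T$ times in either sum. For an eigenvalue $\lambda=1-1/\tau<1$ of $P$, we have $\vartheta\lambda\le1-1/(2\tau)$. Thus $\vartheta^{j+1}\lambda^j\le3/2$ and $\sum_{j\ge0}\vartheta^{j+1}\lambda^j\le3\tau$. □

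**Lemma 5** (Drift). *Under (2), $[d]\le[f]/(16\kappa)$.*

*Proof:* Split $z^s=z_g^s+z_\xi^s$ according to the two terms in (5). Let $\tilde h^s=\alpha^{s/2}h^s$, and take any vectors $y^0,\dots,y^{S-1}$. On every sample path, Cauchy–Schwarz for the semidefinite forms $C_{s,s'}$ gives
$$\Big|\sum_s\langle y^s,\alpha^{s/2}A_sz_g^s\rangle\Big|\le\eta\Big(\sum_{s'<s}\|A_sy^s\|^2_{C_{s,s'}}\Big)^{1/2}\Big(\sum_{s'<s}\|A_{s'}\tilde h^{s'}\|^2_{C_{s,s'}}\Big)^{1/2}.$$
In the first factor, sum over $s'$ first. In the second, sum over $s$ first. By Lemma 4 and $\|A_sGA_s\|\le\Gamma$, the right side is at most $3\eta T\Gamma\|y\|\|\tilde h\|$. Maximizing over $y$, squaring and using (4), we get
$$\sum_{s<S}\alpha^s\,\mathbb E\|A_sz_g^s\|^2\le18(\eta T\Gamma)^2N[f].$$

The vectors $\xi_k^s$ are mutually uncorrelated, and Lemma 4 gives $\sum_{s>s'}C_{s,s'}^2\preceq\frac92TG$. Therefore
$$\sum_{s<S}\alpha^s\,\mathbb E\|A_sz_\xi^s\|^2\le L_{\max}\,\eta^2\cdot\tfrac92T\max_kG_{kk}\cdot2\sigma N[f]\le9\eta^2T\sigma L\mathcal K_q\,N[f],$$
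where the last step uses Proposition 1(a). Combining the two parts,
$$[d]\le\big(36(\eta T\Gamma)^2+18\eta^2T\sigma L\mathcal K_q\big)[f].$$
By (2), each of the two coefficients is at most $1/(32\kappa)$. □

#### A.3.2 Completing the Proof of Theorem 1

Gossip preserves the average, so $\bar x^{s+1}=\bar x^s-\eta(\bar g^s+\bar\xi^s)$. By (1) and Cauchy–Schwarz,
$$\|\bar g^s-\nabla\Phi(\bar x^s)\|^2\le\frac LN\|A_sz^s\|^2.$$
Condition (2) implies $\eta\le1/L$, so smoothness gives
$$\phi_{s+1}\le\phi_s-\frac\eta2\mathbb E\|\nabla\Phi(\bar x^s)\|^2+\frac\eta2\mathbb E\|\bar g^s-\nabla\Phi(\bar x^s)\|^2+\frac{L\eta^2}2\mathbb E\|\bar\xi^s\|^2.$$
With the PL inequality and (4), this becomes
$$\phi_{s+1}\le\Big(1-\frac{\eta\mu}2\Big)\phi_s+\frac{\eta L}2d_s+\frac{L\eta^2\sigma}Nf_s.$$
Lemma 5 implies $[f]\le4[\phi]$ and $[d]\le[\phi]/(4\kappa)$. Multiply the last display by $\alpha^s$ and sum over $s<S$. Each of the last two terms contributes at most $\frac{\eta\mu}8[\phi]$, so
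$$\sum_{s<S}\alpha^s\phi_{s+1}\le\Big(1-\frac{\eta\mu}4\Big)[\phi]\le\alpha^{-1}[\phi].$$
Multiplying by $\alpha$ and cancelling common terms gives $\alpha^S\phi_S\le\phi_0$. This holds for every $S$, and $S=RT$ is the first claim.

It follows that $\alpha^sf_s\le[f]\le4S\phi_0$ for $s<S$. By (4),
$$\alpha^s\,\mathbb E\|g^s+\xi^s\|^2\le8(L_{\max}+\sigma)NS\phi_0.$$
Every $C_{S,s}$ attains its norm on an eigenvector for $\lambda_2$, so Lemma 4 gives $\sum_{s<S}\|C_{S,s}\|\le3T\tau_1$. Minkowski's inequality in (5) now gives the second claim. □

Corollary 1 follows by substituting (2) and $\Gamma\le L\mathcal K_q$.

### A.4 PROOF OF THEOREM 2

#### A.4.1 The Hard Instance

Fix a $C^\infty$ function $\psi$ supported in $(-1,3)$ with $\psi(x)=x$ on $[0,2]$. Let $C_\psi\ge1$ bound $|\psi|$, $|\psi'|$ and $|\psi''|$. Put
$$\gamma=0.01/C_\psi^2,\qquad\beta=\sqrt{620/\kappa},\qquad\kappa_0=620/\gamma^2,$$
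so that $\beta\le\gamma\le0.01$. Define
$$\rho(u)=1-\beta u,\qquad\rho_j=(1-4\beta)^j,\qquad c_j=(1-\rho_j)/\beta.$$
Then $\rho(c_j)=\rho_j$ and $c_{j+1}=c_j+4\rho_j$. Let $J$ be the largest integer with $\rho_J\ge\sqrt\epsilon$. Since $|\log(1-4\beta)|\le5\beta$ and $\epsilon\le1/2$, we have $J\ge\log(1/\epsilon)/(20\beta)$.

With $n,a_k,\Pi_k$ from Lemma 2, define for $u,v\in\mathbb R$ and $y\in\mathbb R^N$
$$f(u,v)=\rho(u)-v+\gamma\sum_{j<J}\rho_j\,\psi\Big(\frac{u-c_j}{\rho_j}\Big)\psi\Big(\frac v{\rho_j}\Big),$$
$$\Phi_k(u,y)=\tfrac12f(u,\langle a_k,y\rangle)^2+\tfrac12\|(I-\Pi_k)y\|^2.$$
The starting point is $(0,0)$. The actual losses are $\frac L{20}\Phi_k$. We analyze the unscaled ones, for which the step sizes satisfy $\eta_rn\le0.1$.

**Lemma 6.** *The losses $\frac L{20}\Phi_k$ satisfy Assumptions 1–4, and each is $\mu$-PL.*

*Proof:* Since $f(u,0)=\rho(u)$, all losses vanish at $(1/\beta,0)$. The summands of $f$ have disjoint supports in $u$. Hence, everywhere,
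$$|f_u|\le0.02,\qquad|f_v+1|\le0.01.\tag{6}$$
On the support of the $j$-th summand, $|f|\le3\rho_j$ and each second partial derivative of $f$ is at most $0.01/\rho_j$ in absolute value. Elsewhere the second derivatives vanish. So $\varphi=f^2/2$ satisfies
$$\varphi_{vv}\in[0.9,1.1],\qquad|\varphi_{uv}|\le0.1,\qquad|\varphi_{uu}|\le0.1.$$
Thus $\pm\nabla^2\Phi_k\preceq M_k:=\operatorname{diag}(2,\,2a_ka_k^\top+I)$. As $\|a_k\|^2=n$, we have $\|M_k\|\le3n$ and $\|\frac1N\sum_kM_k\|\le3$. After scaling, this gives Assumptions 3 and 4.

By Lemma 2(iii), $\Phi(u,\cdot)$ is $\frac12$-strongly convex. Its gradient vanishes at $y=0$ because $\sum_ka_k=0$. Hence $\|y\|\le2\|\nabla\Phi(u,y)\|$. Since $\partial_u\Phi(u,0)=-\beta\rho(u)$ and $\Phi$ is 3-smooth,
$$\beta|\rho(u)|\le\|\nabla\Phi(u,y)\|+3\|y\|\le7\|\nabla\Phi(u,y)\|.$$
Therefore
$$\Phi(u,y)\le\tfrac12\rho(u)^2+\tfrac32\|y\|^2\le31\beta^{-2}\|\nabla\Phi(u,y)\|^2.$$
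After scaling, the PL constant is $L\beta^2/620=\mu$.

Finally, $\Pi_ka_k=a_k$ gives $\|\nabla_y\Phi_k\|^2=nf^2f_v^2+\|(I-\Pi_k)y\|^2\ge\Phi_k$. After scaling, each local loss is PL with constant $L/20\ge\mu$. □

#### A.4.2 Useful Lemmas to Prove Theorem 2

By Lemma 2 and induction, at every step all clients have the same $u$, and $y_k=\theta(P)a_k$ for a common polynomial $\theta$. Consequently $v=\langle a_k,y_k\rangle$ is the same for all clients, the term containing $\Pi_k$ has zero gradient, and the average of the $y_k$ is zero. In particular,
$$\Phi(\bar w^r)=\tfrac12\rho(u^r)^2,$$
where $u^r$ is the value of $u$ at the start of round $r$.

Number the local steps consecutively. Let step $s$ belong to round $r(s)$ and start from $(u_s,v_s)$. Put $x_s=\eta_{r(s)}f(u_s,v_s)$ and $h_m=\sum_{i\le n}\lambda_{i+1}^m$. Then
$$u_{s+1}=u_s-x_sf_u(u_s,v_s),\qquad v_s=\sum_{s'<s}|f_v(u_{s'},v_{s'})|\,x_{s'}\,h_{r(s)-r(s')}.\tag{7}$$

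**Lemma 7.** *Throughout the run, $f\ge0$, $x_s\ge0$ and $v_s\ge0$. Consecutive steps of one round satisfy $x_s/2\le x_{s+1}\le x_s$. During round $r$, the coordinate $u$ moves a total distance of at most $\rho(u^r)/40$.*

*Proof:* Initially $f=1$. A local step changes $(u,v)$ by $-x_s(f_u,nf_v)$. By the mean value theorem and (6), it changes $f$ to $f-\chi x_s$ with $\chi\in[0.9n,1.1n]$. Since $\eta_rn\le0.1$, the new value lies in $[f/2,f]$.

The sequence $h_m$ is nonnegative and nonincreasing. By (7), gossip therefore decreases $v$ and keeps it nonnegative, so it increases $f$. This proves the first two claims by induction.

Summing the decreases of $f$ over round $r$ shows that $0.9\sum_sx_s$ is at most the value of $f$ at the start of the round. That value is at most $f(u^r,0)=\rho(u^r)$. Each step moves $u$ by at most $0.02x_s$, which gives the last claim. □

**Lemma 8** (Crossing a bump). *Let $j<J$. Suppose that $u$ stays in $I_j=[c_j,c_j+2\rho_j]$ during $m$ consecutive rounds and increases by at least $\rho_j$ over them. Then $m\ge\gamma\mathcal K_q/(14\beta^2)$.*

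*Proof:* For $u\in I_j$, the inequality $f\ge0$ gives $0\le v\le1.01\rho_j$. Both factors $\psi$ are then in their linear range, so
$$u_{s+1}-u_s=x_s(\beta-\gamma v_s/\rho_j).$$
All sums below run over these $m$ rounds. Put $X_r=\sum_{s:\,r(s)=r}x_s/\rho_j$ and $S=\sum_rX_r$. The hypothesis gives
$$1\le\beta S-\gamma\sum_sx_sv_s/\rho_j^2.\tag{8}$$

Each round has at least two steps. By Lemma 7, its largest $x_s$ is at most $2/3$ of the total for the round. Hence, within round $r$,
$$\sum_{s'<s}x_sx_{s'}/\rho_j^2\ge X_r^2/6.$$
Insert (7), and discard the nonnegative contributions of rounds before the window:
$$\sum_sx_sv_s/\rho_j^2\ge0.99\Big(\sum_{r'<r}h_{r-r'}X_rX_{r'}+\frac{h_0}6\sum_rX_r^2\Big)\ge\frac17\sum_{r,r'}h_{|r-r'|}X_rX_{r'}.$$

Fix $i\le n$, and cut the $m$ rounds into at most $1+2m/\tau_i$ blocks of length at most $\lceil\tau_i/2\rceil$. Within a block, Bernoulli's inequality gives $\lambda_{i+1}^{|r-r'|}\ge1-|r-r'|/\tau_i\ge1/2$. By Cauchy–Schwarz over the blocks and $\tau_i\le\mathcal K_q$,
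$$\sum_{r,r'}\lambda_{i+1}^{|r-r'|}X_rX_{r'}\ge\frac{S^2}{2(1+2m/\tau_i)}\ge\frac{\tau_iS^2}{2(\mathcal K_q+2m)}.$$
Sum over $i\le n$, insert the result into (8), and maximize over $S$:
$$1\le\beta S-\frac{\gamma\mathcal K_qS^2}{14(\mathcal K_q+2m)}\le\frac{7\beta^2}{2\gamma}\Big(1+\frac{2m}{\mathcal K_q}\Big).$$
Since $7\beta^2/(2\gamma)\le1/2$, the claim follows. □

#### A.4.3 Completing the Proof of Theorem 2

If $\bar w^R$ is $\epsilon$-accurate, then $\rho(u^R)\le\sqrt\epsilon\le\rho_J$, so $u^R\ge c_J$. For $j<J$, let $r^+\le R$ be the first index with $u^{r^+}\ge c_j+\frac32\rho_j$. Let $r^-$ be the last earlier index with $u^{r^-}\le c_j+\frac12\rho_j$, which exists because $u^0=0$.

We check that $u$ stays in $I_j$ during rounds $r^-,\dots,r^+-1$. Each of these rounds ends above $c_j+\frac12\rho_j$. By Lemma 7, it therefore starts at a point with $\rho(u^r)\le\rho_j/(1-\beta/40)\le2\rho_j$, and moves $u$ by at most $\rho_j/20$. It also starts below $c_j+\frac32\rho_j$. So it stays in $I_j$.

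Lemma 8 applies to these rounds. The intervals $I_j$ are disjoint, so the sets of rounds for different $j$ are disjoint. Hence
$$R\ge J\cdot\frac{\gamma\mathcal K_q}{14\beta^2}\ge\frac{\gamma\mathcal K_q}{280\beta^3}\log\frac1\epsilon.$$
Substituting $\beta^2=620/\kappa$ and Proposition 1(b) completes the proof. □

For Corollary 2, combine this with Theorem 1 at $\eta=1/(34\sqrt\kappa\,TL\mathcal K_q)$. This step size is at most $2/L_{\max}$ because $\mathcal K_q\ge q/2$.

### A.5 PROOF OF THEOREM 3

**Part (a).** Let $\mathcal W^*$ be the zero set of $\Phi$, and let $z_k^r=w_k^r-\bar w^r$. Put $F_r=\sum_k\Phi_k(w_k^r)$, $\mathcal E_r=\mathcal E(z^r)$ and
$$V_r=\min_{w^*\in\mathcal W^*}\sum_k\|w_k^r-w^*\|^2=N\operatorname{dist}(\bar w^r,\mathcal W^*)^2+\|z^r\|^2.$$
Condition on the start of round $r$, and let $w^*$ attain this minimum. For a local step $x\mapsto x^+$, convexity and the bound on $\eta$ give
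$$\mathbb E\|x^+-w^*\|^2\le\|x-w^*\|^2-2\eta\Phi_k(x)+2\eta^2(L_{\max}+\sigma)\Phi_k(x)\le\|x-w^*\|^2-\eta\Phi_k(x),$$
$$\mathbb E\Phi_k(x^+)\ge\Phi_k(x)-\eta\|\nabla\Phi_k(x)\|^2\ge(1-2\eta L_{\max})\Phi_k(x).$$
The local phase thus lowers the expected sum of squared distances by at least $\theta F_r$, where
$$\theta:=\frac{\eta T}{1+2\eta TL_{\max}}\le\eta\sum_{t<T}(1-2\eta L_{\max})^t.$$
Gossip lowers it by at least a further $\mathcal E_{r+1}$, because $I-P^2\succeq P(I-P)P$. So $U_r=V_r+\mathcal E_r$ satisfies
$$\mathbb E\,U_{r+1}\le U_r-(\theta F_r+\mathcal E_r).$$

The PL inequality implies quadratic growth, $\Phi\ge\frac\mu4\operatorname{dist}(\cdot,\mathcal W^*)^2$ (Karimi et al., 2016). Lemma 1(i) and (3) give $N\Phi(\bar w^r)\le2F_r+3\Gamma\mathcal E_r$. Hence
$$U_r\le\frac8\mu F_r+\Big(\frac{12\Gamma}\mu+2\tau_1\Big)\mathcal E_r\le\Big(\frac8{\eta T\mu}+32\kappa\mathcal K_q\Big)(\theta F_r+\mathcal E_r),$$
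where we used $\Gamma\le L\mathcal K_q$, $\tau_1\le\mathcal K_q$ and $q\le2\mathcal K_q$. So $\mathbb E\,U_r$ contracts at the stated rate. Finally, $N\Phi(\bar w^R)\le\frac L2U_R$ and $U_0\le4N\Phi(w^0)/\mu$. □

**Part (b).** Take $a_k,z_k$ from Lemma 3 and put $\beta^2=16/\kappa\le1/16$. Define
$$\Phi_k(u,y)=\tfrac12\langle a_k,y-\beta uz_k\rangle^2+\|y-\beta uz_k\|^2,\qquad w^0=(1,0).$$
The actual losses are $\frac L{16}\Phi_k$. By (3), $\frac1N\sum_k\|z_k\|^2\le2$. Using also $\sum_kz_k=0$ and $\frac12B^2-A^2\le(A-B)^2\le2A^2+2B^2$, we get
$$\tfrac12\beta^2u^2+\|y\|^2\le2\Phi(u,y)\le6\beta^2u^2+4\|y\|^2.\tag{9}$$
After scaling, $\Phi$ is therefore $\mu$-PL and its Hessian is at most $L$.

Let $\nu=1$ if $P$ is walk-regular, and $\nu=N$ otherwise. In both cases $q\kappa\ge20\nu$, $\langle a_k,z_k\rangle^2\le\nu$ and $\|z_k\|^2\le2\nu$. The scaled Hessian $H_k$ of client $k$ thus satisfies
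$$\|H_k\|\le\frac L{16}(3q+5\nu\beta^2)=\frac{3qL}{16}+5\nu\mu\le\frac{qL}2.$$
So the assumptions hold with $M_k=H_k$, treating each loss as a single sample.

For $\eta\le2/L_{\max}$, the matrix $B=\operatorname{diag}((I-\eta H_k)^T)$, where $T$ is the number of local steps, satisfies $0\preceq B\preceq I$. One round multiplies the stacked iterate by $PB$. Let $x^0$ be the stacked starting point, $p=B^{1/2}x^0$ and $S=B^{1/2}PB^{1/2}$, so that $0\preceq S\preceq I$. Since $Px^0=x^0$, the average first coordinate after $R\ge1$ rounds is
$$\bar u^R=\tfrac1N\langle x^0,(PB)^Rx^0\rangle=\tfrac1N\langle p,S^{R-1}p\rangle.$$

The vectors $\zeta_k=(1,\beta z_k)$ satisfy $H_k\zeta_k=0$, so $B^{1/2}\zeta=\zeta$. With $\delta=32/(\kappa\mathcal K_q)\le1/8$, this gives
$$\langle p,\zeta\rangle=N,\qquad\|p\|^2\le N,\qquad\|\zeta\|^2\le3N,\qquad\langle\zeta,(I-S)\zeta\rangle=\beta^2\mathcal E(z)\le N\delta.$$
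Let $\Pi$ be the spectral projector of $S$ for $[1-4\delta,1]$. Then $\|(I-\Pi)\zeta\|^2\le N/4$. It follows that $\langle\Pi p,\zeta\rangle\ge N/2$ and $\|\Pi p\|^2\ge N/12$. Hence
$$\bar u^R\ge\tfrac1{12}(1-4\delta)^{R-1}\ge\tfrac1{12}e^{-8\delta R}.$$
By (9), $\Phi(\bar w^R)/\Phi(w^0)\ge(\bar u^R)^2/12$, which is the claim. □

### A.6 PROOF OF PROPOSITION 2

Drop the index $k$, and put $\Delta=v-w$ and $J=J(w)$. We have
$$\nabla\Phi(v)-\nabla\Phi(w)=J^\top\big(\nabla\ell(F(v))-\nabla\ell(F(w))\big)+(J(v)-J)^\top\nabla\ell(F(v)).$$
The first difference has norm at most
$$\min\{2A,\ \|J\Delta\|+\tfrac H2\|\Delta\|^2\}\le\|J\Delta\|+\sqrt{AH}\,\|\Delta\|.$$
The last term has norm at most $AH\|\Delta\|$. Therefore
$$|\langle\nabla\Phi(v)-\nabla\Phi(w),e\rangle|\le\big(\|J\Delta\|+\sqrt{AH}\|\Delta\|\big)\big(\|Je\|+\sqrt{AH}\|e\|\big)\le\|\Delta\|_{M(w)}\|e\|_{M(w)}.$$
With $\mathbf J=\operatorname{diag}(J_k(w))$, we conclude that
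$$\Gamma(w)=\|G^{1/2}\mathbf M(w)G^{1/2}\|\le2\|\mathbf JG\mathbf J^\top\|+2AH\tau_1.\qquad\square$$
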